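# How short must the rounds be? Time steps in power grid cascades with thermal memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cascade model of Bienstock and Mattia, time advances in rounds, and a line fails when a moving average of its flow exceeds its capacity. We ask how short the rounds must be to reproduce the underlying continuous heating process. Let the $m$ capacities be independent random variables with densities of bounded variation. For one damage scenario and any model of bounded flows, rounds of length $h$ give the law of the cascade to within $O(m^2h)$. The constant depends on the ratio of the flows to the spread of the capacities.

Individual cascades behave differently. We construct paths with one generator, and capacities of inverse-polynomial spread, on which the survival verdict is wrong with probability at least $1/2-o(1)$ unless $h$ is exponentially small in $m$. For such paths this is tight up to the constant in the exponent. With two scenarios, even the probability of surviving both can be off by $1/2-o(1)$ with exponentially short rounds.

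## 1 Motivation

An overloaded line takes time to overheat. Bienstock and Mattia [4] model this with a memory parameter $\alpha$, and look for a cheapest reinforcement of the network that survives $R$ rounds of a cascade in every scenario on a list. They regard shorter rounds as a finer description of the cascade, and their running times grow steeply with $R$. It is therefore natural to ask how much refinement is enough.

The answer depends on what is being computed. The risk of a blackout in one scenario needs polynomially many rounds. The verdict for one realization of the capacities can need exponentially many, and so can the probability of surviving a list of scenarios.

### 1.1 The round model

Fix a network and a scenario. Let $E$ be the set of lines that remain after the scenario, and let $m=|E|$. A *history* is a sequence of disjoint nonempty subsets of $E$, the batches of lines removed so far.

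A *flow model* assigns to each history $H$ an absolute flow $q_e(H)\in[0,P_e]$ on each line $e$, and an amount of demand served. It does not depend on the capacities. The linear program (23)–(30) of [4], when feasible and with a fixed tie-breaking rule, is a flow model. So is an AC model with bounded flows and a fixed rule for selecting a solution.

Line $e$ has a capacity $u_e$ and an initial state $s_e^0\in[0,P_e]$, which is its absolute flow before the scenario. Rounds have length $h$, and we put $\alpha=1-e^{-h}$ and $\tau=Rh$.

**Procedure 1.1** *ROUND CASCADE*

> Start with the empty history $H$. For $r=1,\dots,R$:
> 1. Set $s_e^r=\alpha\, q_e(H)+(1-\alpha)s_e^{r-1}$ for each remaining line $e$.
> 2. Remove the lines with $s_e^r>u_e$. If there are any, append them to $H$ as one batch.

This is the extended cascade model of [4], except that the verdict is read after round $R$ rather than at its start.

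### 1.2 The continuous model

Step 1 is the exact solution, over time $h$, of $\dot s_e=q_e-s_e$. The only approximation in Procedure 1.1 is thus that each removal waits for the end of a round.

**Procedure 1.2** *CONTINUOUS CASCADE*

> Let $\dot s_e=q_e(H)-s_e$ and $s_e(0)=s_e^0$. Until time $\tau$, remove each line at its *crossing time* $\inf\{t:s_e(t)>u_e\}$ and append it to $H$. Lines are removed one at a time, with ties broken by index.

The *outcome* of either procedure is its final history. The *verdict* says whether at least a given fraction $\mu$ of the demand is still served.

With specially chosen capacities, the procedures can disagree merely because of a tie. To exclude such accidents we perturb the capacities, as in smoothed analysis [13].

**Assumption.** The $u_e$ are independent, and $u_e>s_e^0$ almost surely. Each $u_e$ has a density $\varphi_e$ of finite total variation $V_e$ on $\mathbb R$, so that $\sup\varphi_e\le V_e/2$. We write
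$$\Lambda=\sum_{e\in E}P_eV_e .$$

For example, if $u_e$ is uniform on $[\bar u_e,(1+\eta)\bar u_e]$ and $P_e\le\rho\bar u_e$, then $\Lambda\le 2\rho m/\eta$.

A *feeder* is a path with a single generator, located at one end and able to meet all the demand. Each line of a feeder carries the total demand still connected beyond it, so reactances and redispatch play no role.

### 1.3 This paper

Under the assumption above we prove the following.

(a) For one scenario, the laws of the two outcomes are within $4mh\Lambda$ in total variation, whatever the horizon (Theorem 2.1).

(b) With the same capacities in both procedures, the outcomes differ with probability at most $2m\cdot m!\,h\Lambda$, and at most $m2^mh\Lambda$ on a feeder (Theorem 3.1).

(c) There are feeders with $m=3n+2$ and $\Lambda=O(n^9)$ on which the verdicts differ with probability at least $1/2-O(1/n)$, for all $h\ge n2^{-n}$ and $\tau\ge1$ (Theorem 3.4). A weaker bound, still superpolynomial, holds when every capacity is uncertain by a factor of two (Corollary 3.5).

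(d) Statement (a) fails for the joint law of two scenarios (Theorem 4.2).

By (b) and (c), feeders with polynomially bounded $\Lambda$ need $2^{\Theta(m)}$ rounds per unit time in the worst case. The examples in (c) and (d) are constructed ones, with polynomially large overloads. We make no claim that typical grids behave like them.

### 1.4 Prior work

The moving-average rule of [4] is also used in [2] and [3]. In [3], Bienstock observes that different power flow solvers can produce different cascades, and he randomizes the outage rule for that reason. Soltan, Mazauric and Zussman [12] show that, without memory, a small change of the parameters can have a large effect. With random capacities, however, memoryless cascades are only polynomially sensitive to the flows (Lemma 4.1).

Anghel, Werley and Motter [1] simulate line heating in continuous time, one event after another. This method computes Procedure 1.2 with at most $m+1$ flow calculations. Our lower bounds therefore concern time steps and the precision of the data, and are not hardness results.

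Time-step errors have been studied for integrate-and-fire neurons [7] and for epidemics on networks [9]. We know of no earlier convergence rate or lower bound for the rounds of a power grid cascade.

Several ideas below come from elsewhere. The clock $e^t$, which makes crossing times piecewise linear, is used for spiking neurons in [10]. Chaos in switched flow systems appears in [6]. Comparing an iterated tent map with a function that has few pieces is the argument of Telgarsky [14]. Section 2 is in the spirit of the total variation bounds for point processes in [8], and uses a standard inequality from hysteresis theory [5], which we reprove. For total variation distance we use the usual coupling facts [11].

## 2 The first question: the law of a cascade

**Theorem 2.1** *For every flow model and all $h$ and $R$, the total variation distance between the outcomes of Procedures 1.1 and 1.2 is at most $4mh\Lambda$. In particular, their survival probabilities differ by at most this amount.*

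If both procedures use the same capacities, a timing error can be amplified at every failure. We instead compare them along the same crossing times, where errors only add up.

### 2.1 Records and runs

A *record* is a list $\omega=((e_1,t_1),\dots,(e_k,t_k))$ of distinct lines, with $0\le t_1\le\dots\le t_k<\tau$. Let $t^+$ be the smallest multiple of $h$ strictly greater than $t$.

A record defines two state functions for each line $e$. Both solve $\dot s=q_e-s$ from $s_e^0$, with the $e_j$ entering the history one at a time. For the *prompt* state $s_e(t;\omega)$, line $e_j$ enters at time $t_j$. For the *delayed* state $\tilde s_e(t;\omega)$, it enters at time $t_j^+$. Both states are $P_e$-Lipschitz, and on $[0,t]$ they depend only on the entries earlier than $t$.

**Definition 2.2** Choose, for each line, either its prompt or its delayed state. The corresponding *run* starts from the empty record. It repeatedly appends the unlisted line whose chosen state has the earliest crossing time, together with that time, as long as the time is below $\tau$. Ties are broken by index. A *collision* is a pair of entries with $t_j^+=t_{j+1}^+$.

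The all-prompt run is the continuous cascade. A delayed state is monotone within each round, and obeys the recursion of Procedure 1.1. Hence the all-delayed run, if it has no collision, has the outcome of the round cascade.

Fix a line $e$ and all capacities other than $u_e$. Let $\omega^e$ be the record obtained with $u_e=\infty$. It does not depend on which state was chosen for $e$. Let $t_e^*$ be the crossing time of the chosen state of $e$ along $\omega^e$, with $t_e^*=\tau$ if there is no earlier crossing.

Discard the null event that $u_e$ equals this state at one of the finitely many times listed in $\omega^e$. The actual run then follows $\omega^e$ up to $t_e^*$ and appends $e$ at that time, if $t_e^*<\tau$. After that it makes no further use of $u_e$ or of the state of $e$.

The running maximum of the state rises by at most $P_eh$ in time $h$. So for every interval $I$ of length $h$,
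$$\Pr\big(t_e^*\in I,\ t_e^*<\tau \mid u_f,\ f\ne e\big)\le P_eV_eh/2. \tag{1}$$

If $e$ is the later member of a collision, then $t_e^*$ lies in one of the at most $m-1$ rounds that contain an entry of $\omega^e$. Therefore
$$\Pr(\text{collision})\le (m-1)h\Lambda/2. \tag{2}$$

### 2.2 Comparing crossing times

**Lemma 2.3** *Let $a,b$ be Lipschitz functions on $[0,\tau]$ with $a(0)=b(0)$. Put $\Delta=\sup|a-b|$ and $D=\int_0^\tau|\dot a-\dot b|$. Let $u>a(0)$ have a density $\varphi$ of total variation $V$. Then the times at which $a$ and $b$ cross $u$, truncated at $\tau$, have laws within $V(2\Delta+D/2)$ in total variation.*

*Proof.* Let $A,B$ be the running maxima of $a,b$. On $[0,\tau)$ the two times have densities $\varphi(A)\dot A$ and $\varphi(B)\dot B$, and the remaining mass is at $\tau$. So the distance is at most
$$\int|\varphi(A)\dot A-\varphi(B)\dot B|\ \le\ \int|\varphi(A)-\varphi(B)|\,\dot A+\frac V2\int|\dot A-\dot B|.$$
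We have $|A-B|\le\Delta$. Substituting $y=A(t)$ bounds the first term by $\int\operatorname{var}(\varphi;[y-\Delta,y+\Delta])\,dy\le2\Delta V$.

For the second term, put $G=(A-a)-(B-b)$. We claim that almost everywhere
$$|\dot A-\dot B|+\tfrac{d}{dt}|G|\le|\dot a-\dot b|.$$
Where $G>0$ we have $A>a$, so $\dot A=0$ and the left side equals $\dot b-\dot a$. The case $G<0$ is symmetric. Almost everywhere on $\{G=0\}$ we have $\dot G=0$, and equality holds. Since $G(0)=0$, integration gives $\int|\dot A-\dot B|\le D$. ∎

*Proof of Theorem 2.1.* Pass from the all-prompt run to the all-delayed run by changing the choice for one line at a time.

Consider the step that changes line $e$, and fix the other capacities. The two runs share $\omega^e$, and the final record is the same function of $t_e^*$ in both. It suffices to compare the two laws of $t_e^*$.

The difference $d=s_e(\cdot\,;\omega^e)-\tilde s_e(\cdot\,;\omega^e)$ satisfies $d(0)=0$ and $\dot d=g-d$. Here $|g|\le P_e$, and $g$ vanishes outside the intervals $[t_j,t_j^+)$ of $\omega^e$. Thus $\int|g|\le\gamma:=(m-1)hP_e$.

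Since $d$ is the convolution of $g$ with $e^{-t}$, we have $\sup|d|\le\gamma$ and $\int|d|\le\gamma$. It follows that $\int|\dot d|\le2\gamma$. By Lemma 2.3, this step changes the law of the record by at most $3\gamma V_e$. Summing over $e$ and adding (2) gives at most $\frac72(m-1)h\Lambda$. ∎

For complete outcomes, the order $m^2h$ cannot be improved. Take a star with unit flows, $s^0=0$, capacities uniform on $[1/4,1/2]$, and $\tau\ge1$. Then $\Lambda=8m$, and the crossing times are independent and identically distributed in $[0,1]$. By the birthday bound, two of them share a round with probability $\Omega(\min\{1,m^2h\})$. The continuous cascade never produces such a batch.

## 3 The second question: an individual cascade

From now on, both procedures use the same realization of the capacities.

### 3.1 An upper bound

**Theorem 3.1** *The outcomes of Procedures 1.1 and 1.2 differ with probability at most $2m\cdot m!\,h\Lambda$. On a feeder the probability is at most $m2^mh\Lambda$.*

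*Proof.* Suppose that the all-delayed run has $k$ entries and no collision. Let $Y_j$ be the outcome obtained by following this run until $t_j^+$, with $t_0^+=0$, and using the continuous cascade afterwards. Then $Y_0$ is the continuous outcome and $Y_k$ is the round outcome.

We bound the probability that $e_j=e$ and $Y_{j-1}\ne Y_j$. Fix the capacities other than $u_e$. Let $t_i'$ be the times in $\omega^e$, with $t_j'=\tau$ if there is no $j$th entry, and let $J=[(t'_{j-1})^+,t_j']$. For $t\in J$, define $Y(t)$ by following the run with $u_e=\infty$ until $t$, removing $e$, and continuing in continuous time. This function does not depend on $u_e$. In the absence of collisions, both $t_j=t_e^*$ and $t_j^+$ lie in $J$, and
$$Y_{j-1}=Y(t_j),\qquad Y_j=Y(t_j^+).$$

We claim that every level set of $Y$ is an interval. Put $Z=e^t$ and $X_f=Z(s_f-u_f)$. Then $dX_f/dZ=q_f-u_f$, which is constant between removals. In a phase that starts at $Z_0$, a line with $q_f>u_f$ would cross at $Z_0-X_f(Z_0)/(q_f-u_f)$, and the other lines cannot cross.

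The flows are constant on $J$, so each $X_f$ is affine in $Z$ when $e$ is removed. Fix an order for the subsequent removals. By induction, all subsequent candidate crossing times, measured on the clock $Z$, are affine in the value of $Z$ at which $e$ is removed. The given order occurs exactly when finitely many strict or weak inequalities hold among these times and $e^\tau$. This proves the claim.

If $Y$ takes at most $N$ values, it therefore changes at no more than $N-1$ points. For $Y(t_j)\ne Y(t_j^+)$, the time $t_e^*$ must lie at most $h$ before one of them. Apply (1), sum over $e$ and $j\le m$, and add (2). The total is at most $mNh\Lambda/2$.

In general $N\le 3\cdot m!$. On a feeder, a removal leaves no flow on the lines beyond it, so later removals move toward the generator and $N\le2^m$. ∎

### 3.2 A feeder that iterates the tent map

Consider two consecutive overloaded lines of a feeder. Either the outer line fails first and slows the heating of the inner one, or the inner line fails first and cuts off both loads. The time of the inner failure depends on the accumulated heat with opposite signs in these two cases. A third line can amplify this dependence. We tune the three lines so that they apply the tent map
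$$\psi(x)=1-2|x|,\qquad x\in[-1,1].$$

Let $n$ be large, and put $\varepsilon=n^{-2}$, $\delta=n^{-5}$ and $m=3n+2$. All implied constants are absolute.

The feeder $F_n$ has demand nodes $1,\dots,m$ and a generator at node $m+1$. Line $j$ joins nodes $j$ and $j+1$, and node $j$ has demand $\ell_j$. *Stage* $i$, for $1\le i\le n$, consists of the lines $A_i=3i-1$, $B_i=3i$ and $C_i=3i+1$. Line $m$ is the *head*.

Put $c_i=4(n+i)$ and $\bar w_1=3$. The following table, together with $\bar w_{i+1}=\bar v_{C_i}+c_i+2$, defines the data.

| line $j$ | $\ell_j$ | $s_j^0$ | $\bar v_j$ |
|---|---|---|---|
| $1$ | $2$ | $0$ | not used |
| $A_i$ | $3$ | $1$ | $\bar w_i+2c_i$ |
| $B_i$ | $4$ | $1$ | $\bar w_i+6c_i$ |
| $C_i$ | $13/12$ | $1$ | $\bar w_i+7c_i+(c_i+3)/12$ |
| $m$ | $n^2+1/2$ | $n^2+1$ | $\bar w_{n+1}-(c_n+2)/2$ |

The capacity $u_1$ is uniform on $[2\delta,4\delta]$. For $j\ge2$ we set $u_j=s_j^0+\delta v_j$, with $v_j$ uniform on $[\bar v_j,\bar v_j+\varepsilon]$.

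All $\bar v_j$ are positive and $O(n^2)$. For $j\ge 2$ we have $V_j=2n^7$. Also $P_j=O(n)$ for $j<m$, and $P_m=O(n^2)$. Hence $\Lambda=O(n^9)$.

If the head is removed, no demand is served. Otherwise a fraction $1-O(1/n)$ is served. We take $\mu=1/2$, so the verdict is whether the head remains.

These initial states arise from an instance of the model in [4]. Add a second generator with a line to every demand node, and let the scenario remove these added lines. Before the scenario, line $j$ carries $s_j^0$ toward node $j$. The added line at node $j$ carries $\ell_j-s_j^0+s_{j-1}^0>0$, where $s_0^0=0$. Unit reactances on the feeder determine its angles. Give the second generator a larger angle than all of these, and choose the reactances and capacities of the added lines to fit their flows.

Measure time by $\zeta=(e^t-1)/\delta$, and let $\zeta_j$ be the time at which node $j$ is cut off. Integrating $\dot s_j=q_j-s_j$ shows that, for $1<j<m$, the quantity $e^t(s_j-u_j)/\delta$ equals
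$$X_j(\zeta)=\sum_{k\le j}\ell_k\min(\zeta,\zeta_k)-v_j-u_j\zeta. \tag{3}$$
For the head, until it is removed, the same quantity equals
$$X_m(\zeta)=\sum_{k<m}\ell_k\min(\zeta,\zeta_k)-v_m-(\tfrac12+\delta v_m)\zeta. \tag{4}$$

Left alone, line 1 crosses at $\zeta_1=u_1/(\delta(2-u_1))$. Put $x_1=2\zeta_1-3$. This is an increasing function of $u_1$ with derivative at least $1/\delta$. So $x_1$ has density at most $1/2$, and its values lie in $[-1,1+O(\delta)]$.

**Lemma 3.2** *There is a constant $K$ with the following property. For each choice of $v_2,\dots,v_m$ there are maps $f_1,\dots,f_n:[-1,1]\to\mathbb R$ such that:*

*(i) $|f_i-\psi|\le K\varepsilon$. Moreover, $f_i$ is affine on each side of a point $\beta_i$, with slopes whose absolute values are within $K\varepsilon$ of $2$.*

*(ii) Suppose that $x_1$ and all the iterates $x_{i+1}=f_i(x_i)$ lie in $[-1,1]$. In the continuous cascade, the head is removed before time $1$ if $x_{n+1}>K\varepsilon$. It is never removed if $x_{n+1}<-K\varepsilon$.*

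*Proof.* First give the head infinite capacity. We construct times $\zeta_1<\zeta_2\le\dots\le\zeta_{m-1}$ such that $X_j(\zeta_j)\le0$ for $1<j<m$, with equality whenever $j=m-1$ or $\zeta_j<\zeta_{j+1}$.

Any such times are the true ones. Indeed $\ell_j>u_j$, so $X_j$ is strictly increasing on $[0,\zeta_j]$, and line $j$ cannot cross before $\zeta_j$. At each listed time, the highest line with that time does cross. Lines that have been cut off carry no flow.

Suppose that the times before stage $i$ have been constructed, and that
$$w:=\sum_{k<A_i}\ell_k\zeta_k=\bar w_i+x,\qquad x=x_i\in[-1,1].$$
This holds for $i=1$ by the definition of $x_1$. We drop the index $i$.

In each quotient below the numerator is $O(n)$, and the capacity in the denominator is $1+O(n^{-3})$. Each quotient is affine in $x$ in the case concerned, and the error $O(\varepsilon)$ applies both to its value and to its slope. Put
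$$a=\frac{v_A-w}{3-u_A}=c-\frac x2+O(\varepsilon),\qquad b=\frac{v_B-w}{7-u_B}=c-\frac x6+O(\varepsilon).$$
The difference $a-b$ is decreasing in $x$, and vanishes at a point $\beta=O(\varepsilon)$.

If $x\le\beta$, set $\zeta_A=\zeta_B=b$. Then $X_B(b)=0$ and $X_A(b)=(3-u_A)(b-a)\le0$.

If $x>\beta$, set $\zeta_A=a$ and
$$\zeta_B=\frac{v_B-w-3a}{4-u_B}=c+\frac x6+O(\varepsilon).$$
Then $X_A(\zeta_A)=X_B(\zeta_B)=0$. Also $\zeta_B>\zeta_A$, because $(4-u_B)(\zeta_B-a)=(7-u_B)(b-a)>0$.

In both cases,
$$w':=w+3\zeta_A+4\zeta_B=\bar w+7c+|x|/6+O(\varepsilon),$$
with slope $\pm1/6+O(\varepsilon)$ on the two sides of $\beta$. Finally set
$$\zeta_C=\frac{v_C-w'}{13/12-u_C}=c+3-2|x|+O(\varepsilon),$$
so that $X_C(\zeta_C)=0$, and define
$$f_i(x)=w'+\tfrac{13}{12}\zeta_C-\bar w_{i+1}=1-2|x|+O(\varepsilon).$$
The slopes of $f_i$ are $\mp2+O(\varepsilon)$, which proves (i).

Up to $O(\varepsilon)$, the times $\zeta_A,\zeta_B$ lie in $[c-\frac12,c+\frac16]$, and $\zeta_C$ lies in $[c+1,c+3]$. Since $c_{i+1}=c_i+4$ and $\zeta_1<3$, the times are ordered as required. They are all $O(n)$, so they correspond to $t<1$.

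By (4), $X_m$ increases until $\zeta_{C_n}=c_n+2+x_{n+1}+O(\varepsilon)$ and decreases afterwards. Its maximum is
$$\bar w_{n+1}+x_{n+1}-\bar v_m-\tfrac12(c_n+2+x_{n+1})+O(\varepsilon)=\tfrac12x_{n+1}+O(\varepsilon).$$
With its true capacity, the head is removed exactly when this maximum is positive. This proves (ii). ∎

### 3.3 The lower bound

Fix $v_2,\dots,v_m$, so that only $u_1$ is random. Call $u_1$ *regular* if $x_1,\dots,x_{n+1}\in[-1,1]$. The *itinerary* records the side of $\beta_i$ on which each $x_i$ lies.

**Lemma 3.3** *Let $J$ be an interval and $i\le n+1$. The probability that $x_1,\dots,x_{i-1}$ lie in $[-1,1]$ and follow a prescribed itinerary, and that $x_i\in J$, is at most $2^{-i}|J|(1+O(1/n))$. Moreover, $u_1$ is regular with probability $1-O(1/n)$.*

*Proof.* Along a fixed itinerary, $x_i$ is affine in $x_1$. Its slope has absolute value at least $(2-K\varepsilon)^{i-1}\ge2^{i-1}(1-O(1/n))$. The first claim follows because $x_1$ has density at most $1/2$.

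A first exit from $[-1,1]$ at step $i$ lands within $O(\varepsilon)$ of that interval. Summing over the $2^{i-1}$ itineraries, this has probability $O(\varepsilon)$. Now sum over $i$. ∎

**Theorem 3.4** *Let $\tau\ge1$. Consider any guess of the continuous verdict on $F_n$ that depends arbitrarily on $u_2,\dots,u_m$, but changes value at most $\nu$ times as a function of $u_1$. The guess is wrong with probability at least*
$$\tfrac12-O(1/n)-\nu\,2^{1-n}.$$
*The verdict of the round cascade is such a guess, with $\nu\le\lceil1/h\rceil$.*

*Proof.* Fix $v_2,\dots,v_m$. The regular values of $u_1$ with a given itinerary form an interval, which we call a *cell*. There are at most $2^n$ cells.

Apply Lemma 3.3 with $i=n+1$ to $J=[-K\varepsilon,1]$ and to $J=[-1,K\varepsilon]$. By Lemma 3.2, the part of a cell with a given verdict has probability at most $2^{-n-1}(1+O(1/n))$. The cells on which the guess is constant thus contribute at most $1/2+O(1/n)$ to its probability of success.

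There are at most $\nu$ other cells, each of probability at most $2^{1-n}$. Irregular values contribute $O(1/n)$. This proves the bound.

The round cascade depends on $u_1$ only through the round in which line 1 is removed. This round is nondecreasing in $u_1$, if "never" counts as infinity. Line 1 carries flow $2$ until it is cut off, and no flow afterwards. So it is removed in one of the first $\lceil1/h\rceil$ rounds or never, which gives $\nu\le\lceil1/h\rceil$. ∎

Three other choices of the guess are informative.

- Constant guesses show that the continuous cascade is survived with probability $1/2+O(1/n)$.
- A guess that reads only the first $b$ bits of $u_1$ has $\nu\le 2^b$. So no simulator does appreciably better than a coin unless it knows nearly $n$ bits of this capacity.
- The proof applies to each fixed choice of the other capacities, with the true verdict as the guess. Hence raising the single capacity $u_1$ reverses the verdict at least $2^n/5$ times. This is an exponential form of the non-monotonicity found in [4], on a network with no cycles left after the scenario.

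The narrow capacity intervals in $F_n$ can be widened, at the price of a weaker bound.

**Corollary 3.5** *For infinitely many $m$ there is a feeder with $m$ lines, and with each capacity uniform on an interval $[\bar u_e,2\bar u_e]$, on which the two verdicts differ with probability at least $1/2-o(1)$ for all $h\ge2^{-m^{1/12}}$ and $\tau\ge1$.*

*Proof.* Line 1 of $F_n$ already has this form. Replace each line $j\ge2$ by $n^{10}$ lines in series, joined by nodes without demand. Give them independent capacities, uniform on $[\bar u_j,2\bar u_j]$, where $\bar u_j=s_j^0+\delta\bar v_j$.

These copies have equal states, so they act as one line whose capacity is their minimum. Since $\bar u_j\le n^2+2$, the minimum exceeds $\bar u_j+\delta\varepsilon$ with probability at most $\exp(-n^3/(n^2+2))$.

With probability $1-o(1)$, all the minima therefore correspond to admissible values $v_j$. The proof of Theorem 3.4 applies to each such choice. Finally $m\le4n^{11}$, so $2^{1-n}\lceil1/h\rceil=o(1)$. ∎

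## 4 The protection problem

The optimization problem of [4] asks for a cheapest set of lines to protect so that every listed scenario is survived. Suppose that costs are $1$ and that protection doubles a capacity. In $F_n$, protecting the head always suffices, so the optimum is $0$ or $1$ according to the verdict. By Theorem 3.4, rounds of length $h\ge n2^{-n}$ give the wrong optimum with probability at least $1/2-O(1/n)$.

One might hope that Theorem 2.1 at least preserves the probability that a plan is feasible. But the scenarios share their capacities, and with two scenarios this hope fails. The reason is that the round cascade is more stable than the process it models.

**Lemma 4.1** *Suppose that two flow models differ by at most $\lambda$ on every line and history. With the same initial states and capacities, their round cascades have different outcomes with probability at most $R\lambda\sum_eV_e$. This includes the case $\alpha=1$, where one may take $R\le m$.*

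*Proof.* While the histories agree, the states differ by at most $\lambda$. Suppose that the first disagreement concerns line $e$ in round $r$. Then $u_e$ is within $\lambda$ of the value that $s_e^r$ takes in the first model with $u_e=\infty$. That value is independent of $u_e$, so this event has probability at most $\lambda V_e$. Sum over $e$ and $r$. When $\alpha=1$, a round with no removal ends the cascade. ∎

**Theorem 4.2** *For all large $n$ there is a network with $O(n)$ lines and two scenarios, each with $\Lambda=O(n^9)$, that has the following property. Let $\mu=1/2$, $1\le\tau\le2$ and $n^82^{-n}\le h\le n^{-11}$. Then both scenarios are survived with probability $1/2+O(1/n)$ in the round model, and with probability $O(1/n)$ in continuous time.*

*Proof.* Take the network of Section 3.2. Attach to node $C_1$ a spur leading to a new node with demand $\lambda=2^{2-n}/(48n)$. The spur has capacity uniform on $[1,2]$, so it never fails. Before the scenario, its demand is supplied through the added line at $C_1$.

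Both scenarios remove the added lines, and the first also removes the spur. The first scenario thus gives $F_n$. The second gives $F_n$ with $\ell_{C_1}$ increased by $\lambda$, and we mark its quantities with primes.

*The round model.* By Lemma 4.1, the two scenarios have the same outcome except with probability $O(n^72^{-n}/h)=O(1/n)$. By Theorems 2.1 and 3.4, the first is survived with probability $1/2+O(1/n+n^{10}h)=1/2+O(1/n)$.

*Continuous time.* Lemmas 3.2 and 3.3 hold in the second scenario as well, and only $f_1$ changes. We may assume that $u_1$ is regular in both scenarios.

In stage 1, the equation $X_C(\zeta_C)=0$ gives $x_2=v_C+u_C\zeta_C-\bar w_2$, and likewise for $x_2'$. Since $\zeta_C=4n+O(1)$,
$$x_2'-x_2=-\frac{\lambda\,u_C\,\zeta_C}{13/12+\lambda-u_C}=-2^{2-n}\,(1+O(1/n)).$$

Put $k=\lfloor\log_2n\rfloor$ and $i^*=n+1-k$. As long as the two itineraries agree, we have $|x_i'-x_i|=2^{i-n}(1+O(1/n))$. A first disagreement at step $i$ requires $|x_i-\beta_i|\le2^{i+1-n}$. By Lemma 3.3, this happens at some $i<i^*$ with probability $O(2^{-k})=O(1/n)$. Outside that event,
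$$|x_{i^*}'-x_{i^*}|=2^{1-k}(1+O(1/n)).$$

The map $\psi$ is $2$-Lipschitz, so the last $k$ stages agree with its $k$-fold iterate $\psi^k$ up to an error $O(2^k\varepsilon)=O(1/n)$. This iterate is the restriction to $[-1,1]$ of a triangle wave with slopes $\pm2^k$. A shift of $2^{1-k}$ reverses the sign of the wave. Hence
$$x_{n+1}'=-x_{n+1}+O(1/n).$$

By Lemma 3.3, $x_{n+1}$ lies within $O(1/n)$ of zero with probability $O(1/n)$. So by Lemma 3.2, exactly one of the two scenarios ends in a blackout, except with probability $O(1/n)$. ∎

A formulation that adds up the risks of the scenarios avoids this difficulty. Let $\Sigma$ be the list of scenarios, and suppose that the Assumption holds for every plan and scenario, with $m$ and $\Lambda$ as common upper bounds. Put $\xi=4|\Sigma|mh\Lambda$. Choose a cheapest plan whose blackout probabilities in the round model sum to at most $\kappa$. By Theorem 2.1, its continuous-time blackout probabilities sum to at most $\kappa+\xi$. It also costs no more than any plan for which the latter sum is at most $\kappa-\xi$.

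Two gaps remain. On general networks with polynomially bounded $\Lambda$, the number of rounds per unit time needed for an individual cascade lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. And when every capacity has constant relative spread, we have proved only the lower bound of Corollary 3.5, which is exponential in a power of $m$.
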